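\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The total variation distance between random geometric graphs and Erd\H{o}s--R\'enyi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an asymptotic formula for the total variation distance between $G(n,p)$ and the random geometric graph $G(n,p,d)$ on the sphere $\mathbb{S}^{d-1}$. Whenever $n$, $d$ and $n(1-p)$ tend to infinity, this distance is within $o(1)$ of the distance between two Poisson laws, whose means are determined by the probability of a triangle in each model. If the average degree is bounded away from zero, the ratio of the two distances tends to $1$. The formula implies the conjectured detection threshold $d\asymp(np\log(1/p))^3$ down to constant average degree. It also gives the optimal testing error inside the critical window, the leading constant of the distance above the window, and a new sharp threshold for vanishing average degree. The proof shows that the likelihood ratio is close in $L^1$ to the part of its Fourier expansion carried by vertex-disjoint triangles.
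\end{abstract}

\section{Introduction}

Many network models place the vertices at hidden points of a metric space and join those that are close. When the space has high dimension, the geometry leaves only a faint trace in the graph. This paper measures that trace exactly, to first order, in the standard spherical model.

We observe a graph $G$ on $[n]$ and wish to decide between
\[
H_0: G\sim G(n,p)\qquad\text{and}\qquad H_1: G\sim G(n,p,d).
\]
In $G(n,p)$ the edges are independent and have probability $p$. To sample $G(n,p,d)$, take independent uniform points $X_1,\dots,X_n\in\mathbb{S}^{d-1}$ and join $i$ to $j$ when $\ip{X_i}{X_j}\ge t_{p,d}$, with $t_{p,d}$ chosen to make the edge probability $p$. The smallest possible sum of the two error probabilities is $1-\TV_{n,p,d}$, where
\[
\TV_{n,p,d}:=\TV\big(G(n,p),G(n,p,d)\big).
\]
Most work on this problem asks for which orders of magnitude of $d$ the distance tends to $0$ or to $1$. We ask for its value, and show that one geometric quantity determines it: the probability that three given vertices form a triangle.

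\subsection{Related work}

Devroye, Gy\"orgy, Lugosi and Udina \cite{DGLU} began the study of the high-dimensional model. Our starting point is the main theorem of Bubeck, Ding, Eldan and R\'acz \cite{BDER}. It states that $\TV_{n,p,d}\to0$ if $d\gg n^3$, and that $\TV_{n,p,d}\to1$ if $p$ is fixed and $d\ll n^3$, or if $p=c/n$ and $d\ll\log^3n$. They introduced the signed triangle count, and conjectured that $\log^3 n$ is the threshold for $p=c/n$.

Brennan, Bresler and Nagaraj \cite{BBN} improved the bound $n^3$ for sparse graphs. Liu, Mohanty, Schramm and Yang \cite{LMSY} proved indistinguishability for $d\gg n^3p^2\,\mathrm{polylog}(n)$, and for $d\gg\log^{36}n$ when $p=c/n$. They also showed that signed triangles succeed for $d\ll(np\log(1/p))^3$, which is the general form of the conjectured threshold. In 2026 this threshold was confirmed for $p\ge n^{-1/5}\mathrm{polylog}(n)$ by Hunter, Milojevi\'c and Sudakov \cite{HMS}. Du, Mao, Sun, Wu and Xu confirmed it first for $p\gtrsim n^{-2/3}/\log n$ \cite{DMSWX1}, and then for $p\ge n^{-1+\eta}$ with any fixed $\eta>0$ \cite{DMSWX2}.

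Less is known about the value of the distance. R\'acz and Richey \cite{RR} found the critical profile for Wishart against GOE matrices. For graphs, \cite{HMS} gives an upper bound on the likelihood ratio whose leading term is the signed triangle count. The result closest to ours is due to Mao and Wee \cite{MW}, who found the limit of $\TV_{n,p,d}$ for fixed $p$ and $d\asymp n^3$. Their proof passes through the likelihood ratio of the full Gram matrix, which is why it needs $d$ of order $n^3$.

Our method is closest to \cite{DMSWX2}. From that paper and its predecessors \cite{LMSY,MWX,DMSWX1} we take the following scheme: expose one vertex at a time, expand the likelihood of its neighborhood in the Fourier basis, truncate its degree, and bound the resulting posterior means by deleting a vertex and applying Bayes' rule. The transport and martingale argument in the appendix follows \cite{LMSY}. Describing a likelihood ratio through short cycles is the theme of small subgraph conditioning; see \cite[Chapter 9]{JLR}.

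\subsection{Contributions and content of the paper}

Throughout, $p$ and $d$ depend on $n$, and both $n$ and $d$ tend to infinity. Let $\theta$ be the probability that three given vertices form a triangle in $G(n,p,d)$, and put
\[
a=\binom n3\frac{p^3}{(1-p)^3},\qquad b=\binom n3\frac{\theta}{(1-p)^3}.
\]

\begin{theorem}\label{th:main}
If $n(1-p)\to\infty$, then
\[
\TV_{n,p,d}=\TV\big(\Poi(a),\Poi(b)\big)+o(1).
\]
If in addition $\liminf np>0$, then the ratio of the two distances tends to $1$.
\end{theorem}

No relation between $d$ and $(n,p)$ is assumed. To make the formula explicit, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z_p=\Phi^{-1}(1-p)$. For $x>0$ define
\[
\psi(x)=3-\frac{\log\big((1-s)^2(1+2s)\big)}{\log(1-s^2)},\qquad s=\sqrt{1-e^{-2x}}.
\]
The ratio of the $s$-derivatives of the two logarithms is $3(1+s)/(1+2s)$, which decreases. Hence $\psi$ increases strictly from $0$ to $1$. Also $\psi(x)\sim\sqrt{8x}$ as $x\to0$.

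\begin{theorem}\label{th:explicit}
\begin{enumerate}[(a)]
\item If $np(1-p)\to\infty$, then
\[
\TV_{n,p,d}\sim2\Phi(\delta_0/2)-1,\qquad
\delta_0^2=\frac{n^3}{6d}\left(\frac{\varphi(z_p)^2}{p(1-p)}\right)^3 .
\]
When $p\to0$, one has $\delta_0^2\sim\frac43(np\log(1/p))^3/d$.
\item If $np\to c\in(0,\infty)$, then
\[
\TV_{n,p,d}\sim\TV\left(\Poi\Big(\frac{c^3}6\Big),\ \Poi\Big(\frac{c^3}6\exp\sqrt{8\log^3(n)/d}\Big)\right).
\]
\item Fix $\eta\in(0,1/2)$. Suppose that $np\to0$ and $p\ge n^{-3/2+\eta}$, and define $d_*$ by
\[
\psi\left(\frac{\log(1/p)}{d_*}\right)=\frac{3\log(1/(np))}{\log(1/p)}.
\]
Then $\TV_{n,p,d}\to1$ if $d\le(1-\eta)d_*$, and $\TV_{n,p,d}\to0$ if $d\ge(1+\eta)d_*$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain the conjectures of \cite{BDER,LMSY}. They add the profile of the transition and the exact rate at which the distance vanishes. The case of fixed $p$ and $d\asymp n^3$ in (a) is the formula of \cite{MW}. In part (c) the expression $(np\log(1/p))^3$ no longer gives the threshold, and the transition takes place within a factor $1+o(1)$. For example, $p=n^{-\alpha}$ with $1<\alpha<3/2$ gives $d_*=\alpha\log n/\psi^{-1}(3-3/\alpha)$. Theorem \ref{th:main} does not cover bounded $d$ or bounded $n(1-p)$, and it does not say how fast the distance approaches $1$.

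Both theorems follow from a description of the likelihood ratio. Let $\P$ and $\Q$ denote the geometric and Erd\H{o}s--R\'enyi models, and let $L(G)=\P(G)/\Q(G)$. For a pair $e$ with edge indicator $A_e$, put $\chi_e=(A_e-p)/\sqrt{p(1-p)}$, and for a graph $H$ put $\chi_H=\prod_{e\in H}\chi_e$. Define
\[
\kappa=\frac{\theta-p^3}{(p(1-p))^{3/2}},\qquad
\delta=\binom n3^{1/2}|\kappa|=\frac{|b-a|}{\sqrt a},\qquad
L^*=\sum_{m\ge0}\kappa^m\tau_m ,
\]
where $\tau_m$ is the sum of $\chi_J$ over all unions $J$ of $m$ vertex-disjoint triangles. Thus $\tau_0=1$, and $\tau_1$ is the signed triangle count of \cite{BDER}, rescaled.

\begin{theorem}\label{th:LR}
\begin{enumerate}[(a)]
\item Let $\bar p=\min(p,1-p)$ and fix $c_0>0$. If $n\bar p\ge c_0$ and $d\ge c_0(n\bar p\log(1/\bar p))^3$, then $\E_\Q|L-L^*|=o(\delta)$.
\item If $np\to0$ and $b=O(1)$, then $\E_\Q|L-L^*|=o(1)$.
\end{enumerate}
\end{theorem}

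Part (a) is the main step. The recursion of \cite{DMSWX2} works with spherical harmonics of bounded degree and gives the order of the posterior means. We instead run the recursion on arbitrary functions in $L^8$. This allows about $\log n/\log\log n$ steps, enough to reach constant degree. Each cycle closed along the way gains a factor $\sqrt p$, and this isolates the triangle term with its exact coefficient.

Section \ref{sec:tri} contains estimates for triangles. Sections \ref{sec:a} and \ref{sec:b} prove the two parts of Theorem \ref{th:LR}, and Section \ref{sec:main} deduces Theorems \ref{th:main} and \ref{th:explicit}. One volume estimate is left to the appendix.

\section{Estimates for triangles}\label{sec:tri}

Passing to complements changes the signs of $\chi_e$ and $\kappa$, and preserves $L$, $L^*$, $\delta$ and the total variation distance. We therefore assume from now on that $p\le1/2$, and that $i,j$ are joined when $\sigma\ip{X_i}{X_j}\ge t$, where $t=t_{p,d}\ge0$ and $\sigma=\pm1$. The sign $\sigma=-1$ describes the complement of $G(n,1-p,d)$. The symbols $\theta,a,b,\kappa$ refer to this graph. Put
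\[
\lambda=\log(1/p),\qquad\Lambda=np\lambda .
\]
Let $\mu$ be the uniform probability measure on the sphere, and let $\cC(x)=\{y:\sigma\ip xy\ge t\}$. Define
\[
K(x,y)=\frac{\one\{y\in\cC(x)\}-p}{\sqrt{p(1-p)}},\qquad
F_r(x_1,\dots,x_r)=\int\prod_{i=1}^rK(x_i,y)\,d\mu(y).
\]
Under $\P$ we have $\chi_{ij}=K(X_i,X_j)$, and $\kappa=\E\chi_{12}\chi_{13}\chi_{23}$. The function $F_r$ has mean zero in each variable. Moreover $|F_2|\le1$ and $F_2(x,y)=(\omega(\ip xy)-p^2)/(p(1-p))$, where $\omega(\ip xy)=\mu(\cC(x)\cap\cC(y))$. The function $\omega$ is nondecreasing, as one sees by slicing the sphere into circles parallel to the span of $x$ and $y$.

The variable $Z=\ip{X_1}{X_2}$ has density $f_d(s)=c_d(1-s^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$ and $1-O(1/d)\le c_{d-1}/c_d\le1$. It satisfies $\P(Z\ge s)\le e^{-ds^2/2}$ for $s\ge0$, so $dt^2\le2\lambda$. A substitution gives
\[
\P(Z\ge s)=\frac{c_d}2(1-s^2)^{(d-1)/2}\int_0^1z^{(d-3)/2}\big(1-(1-s^2)z\big)^{-1/2}dz .
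\]
The integral decreases in $s$, and the range $z\ge1-1/d$ bounds it from below. Hence, for $s\ge t$,
\begin{equation}\label{eq:tail}
\frac{\P(Z\ge s)}p\le\Big(\frac{1-s^2}{1-t^2}\Big)^{(d-1)/2}\le e^{-(d-1)t(s-t)},\qquad
p\le(1-t^2)^{(d-1)/2}\le C\sqrt\lambda\,p .
\end{equation}
In particular $\lambda\sim-\frac d2\log(1-t^2)$ when $p\to0$. Let $m_p=\varphi(z_p)/p$. Then $m_p\asymp\sqrt\lambda$, and $m_p\sim\sqrt{2\lambda}$ as $p\to0$.

\begin{lemma}\label{lem:tri}
\begin{enumerate}[(a)]
\item If $\lambda^3=O(d)$, then $\log(\theta/p^3)\sim\sigma m_p^3/\sqrt d$.
\item If $\sigma=1$ and $p\to0$, then $\log(\theta/p^3)\sim\lambda\psi(\lambda/d)$ and $\theta=o(p^2)$.
\item If $\lambda^3/d\to\infty$, then $\sigma\log(\theta/p^3)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely. The three variables $\sigma\ip{X_i}{X_j}$, $i<j\le3$, have joint density $c_d^2c_{d-1}(1-u^2-v^2-w^2+2\sigma uvw)_+^{(d-4)/2}$ on $[-1,1]^3$. Let $r(u,v,w)$ be its ratio to $f_d(u)f_d(v)f_d(w)$. Then $\theta/p^3=\E\,r(U_1,U_2,U_3)$, where the $U_i$ are independent copies of $Z$ conditioned on $Z\ge t$.

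Suppose that $\lambda=o(d)$. Restricting to $U_i\le t_1:=\sqrt{(6\lambda+2\log d)/d}$ changes this expectation by at most $3/d$. On that range a Taylor expansion gives
\begin{equation}\label{eq:r}
\log r(u,v,w)=\sigma d\,uvw+O(dt_1^4),\qquad dt_1^4=o(\lambda^{3/2}/\sqrt d).
\end{equation}
We also have $\sqrt d\,\E U_1\sim m_p$. If $p$ is bounded below, this is the normal approximation to $\sqrt d\,Z$. If $p\to0$, then \eqref{eq:tail} gives $U_1/t\to1$ in $L^1$ and $t\sqrt d\sim m_p$.

(a) If $\lambda^3=o(d)$, then $\log r$ is uniformly $o(1)$ in \eqref{eq:r}, and we linearize the exponential. If $\lambda^3\asymp d$, then $\log r$ is bounded and $p\to0$, and we use bounded convergence.

(b) Part (a) gives the first assertion when $\lambda^3=O(d)$. If $\lambda\ll d\ll\lambda^3$, then $t_1=O(t)$, so $t^3\le U_1U_2U_3\le t^3+Ct^2\sum_i(U_i-t)$ on the restricted range. By \eqref{eq:tail}, $\E e^{Cdt^2(U_1-t)}\to1$. Thus $\log(\theta/p^3)\sim dt^3\sim\lambda\psi(\lambda/d)$.

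If $\lambda\asymp d$, then $t$ stays away from $0$ and $1$. The joint density is a power of the Gram determinant, which is log-concave and symmetric. Its maximum on $\{u,v,w\ge t\}$ is therefore on the diagonal, and hence at $(t,t,t)$. Laplace's method gives $\log\theta\sim\frac d2\log((1-t)^2(1+2t))$, as required.

If $d\ll\lambda$, we use $4^{-d}p^2\le\theta\le p^2$. As in \cite{BDER}, the lower bound comes from placing $X_2$ and $X_3$ within half the connection angle of $X_1$.

For the second assertion let $t'=(1+t)/2$. Two caps whose centers have inner product $t'$ intersect inside a cap with threshold $2t/\sqrt{3+t}$. So \eqref{eq:tail} and $dt^2\to\infty$ give
\[
\theta\le p\,\P(Z\ge t')+p\,\omega(t')\le p^2\big[(3/4)^{(d-1)/2}+(1-t^2/8)^{(d-1)/2}\big]=o(p^2).
\]

(c) For $\sigma=1$ use (b). For $\sigma=-1$, note that $dt^3\to\infty$, and put $\Pi=(1-u^2)(1-v^2)(1-w^2)\le1$. For $u,v,w\ge t$,
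\[
r\le\Pi^{-1/2}(1-2t^3/\Pi)_+^{(d-4)/2}\le\Pi^{-1/2}e^{-(d-4)t^3/\Pi}\le e^{-(d-4)t^3}.\qedhere
\]
\end{proof}

The next lemma is the signed triangle test of \cite{BDER,LMSY}, in a form valid for all parameters.

\begin{lemma}\label{lem:test}
We have $1-\TV_{n,p,d}\le C\delta^{-2}+C(1+np)/|b-a|$.
\end{lemma}

\begin{proof}
Under $\Q$, $\tau_1$ has mean $0$ and variance $\binom n3$. Under $\P$ its mean is $\binom n3\kappa$, and triangles with at most one common vertex are independent by rotation invariance. Since $\chi_e^2=1+\gamma\chi_e$ with $0\le\gamma\le p^{-1/2}$,
\[
\mathrm{Var}_\P\,\tau_1\le n^3(1+p^{-3/2}|\kappa|)+n^4\,\E\big[K(X_1,X_2)^2F_2(X_1,X_2)^2\big].
\]
The variable $g=\sigma F_2(X_1,X_2)$ is a centered nondecreasing function of $\sigma Z$. Its mean on $\{A_{12}=1\}$ is $m=|\kappa|\sqrt{(1-p)/p}$, and its mean on $\{A_{12}=0\}$ lies in $[-m,0]$. By monotonicity, $g\ge-m$ on the first event and $g\le m$ on the second. Both conditional means of $|g|$ are thus at most $3m$. As $|g|\le1$, we get $\E[K^2g^2]\le3m$. Now apply Chebyshev's inequality, using $|b-a|\asymp n^3p^{3/2}|\kappa|$.
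\end{proof}

\section{Proof of Theorem \ref{th:LR}(a)}\label{sec:a}

In this section $np\ge c_0$, $d\ge c_0\Lambda^3$, and $n$ is large. Constants $c,C$ may depend on $c_0$. Put $\eps=\Lambda/\sqrt d$. Since $c\log n\le\Lambda\le n$ and $\lambda\le C\log n$, the hypotheses and Lemma \ref{lem:tri}(a) give
\begin{equation}\label{eq:scales}
\eps\le C\Lambda^{-1/2},\qquad \frac d{\lambda^2}\ge c\big(np+\log(nd)\big),\qquad
\kappa^2\asymp\frac{p\lambda\eps^2}{n^2},\qquad\delta^2\asymp\Lambda\eps^2=O(1).
\end{equation}
Let $\ell=\lceil C_1\log n/\log\Lambda\rceil$, where the constant $C_1\ge8$ is fixed in Lemma \ref{lem:step}. Then $\ell=o(\log n)$, and $\ell$ is bounded if $p\ge n^{-1/2}$. Also $d\ge c\log^3n$, and $C\eps\le\Lambda^{-1/3}$ eventually, for any constant $C$. Therefore
\begin{equation}\label{eq:ell}
\ell\sqrt p=O(1),\qquad n^{O(\ell^2)}=e^{o(d)},\qquad(C\eps)^\ell\le\eps^4n^{-C_1/7}.
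\end{equation}
Norms of functions of latent points are taken under product measure. We call a function \emph{admissible} if it depends on at most $3\ell$ points and is bounded by $n^{6\ell^2}$.

We use two standard facts. First, if $x_1,\dots,x_k$ have invertible Gram matrix $\Sigma$, $k<d$, and $y\sim\mu$, then $(\sigma\ip{x_i}y)_{i\le k}$ has density $h(u)\prod_if_d(u_i)$, where
\begin{equation}\label{eq:h}
h(u)=\Big(\prod_{i=0}^{k-1}\frac{c_{d-i}}{c_d}\Big)\frac{(1-u^T\Sigma^{-1}u)_+^{(d-k-2)/2}}{\sqrt{\det\Sigma}\,\prod_i(1-u_i^2)^{(d-3)/2}} .
\end{equation}
Second, if the $x_i$ are independent and uniform, $\alpha\in\mathbb R^k$ is a fixed unit vector, and $0\le s\le1$, then
\begin{equation}\label{eq:gram}
\P\big(|\alpha^T(\Sigma-I)\alpha|>s\big)\le2e^{-cds^2},\qquad\P\big(\|\Sigma-I\|>2s\big)\le2\cdot9^ke^{-cds^2}.
\end{equation}
The first bound is the Hanson--Wright inequality for sub-Gaussian vectors, and the second follows by a net argument \cite[Chapters 4 and 6]{Ver}.

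\subsection{Integrating out a latent point}

\begin{lemma}\label{lem:star}
Fix $r\ge2$, and let $\rho=d^{-1/2}+\max_{i\ne j}|\ip{x_i}{x_j}|$. Then
\[
|F_r(x_1,\dots,x_r)|\le C(p\lambda\rho)^{r/2}e^{C\lambda\rho}.
\]
Consequently $\|F_r\|_q\le C(\eps\sqrt q/n)^{r/2}$ for $1\le q\le16\log n$.
\end{lemma}

\begin{proof}
If $\rho$ exceeds a small constant, the first bound follows from $|K|\le p^{-1/2}$. So assume that $\rho$ is small. We have $F_r=\int h(u)\prod_iK(u_i)f_d(u_i)\,du$, where $K(u_i)=(\one\{u_i\ge t\}-p)/\sqrt{p(1-p)}$.

By \eqref{eq:h}, $h$ extends holomorphically to complex $|u|\le1/2$, and there
\[
|\log h(u)|\le C(1+d\rho|u|^2+d|u|^4).
\]
So $h$ is bounded on the complex ball of radius $u_0=(d\rho)^{-1/2}\le d^{-1/4}$. By Cauchy's estimate, its homogeneous Taylor term of degree $j$ is at most $C(|u|/u_0)^j$ in modulus. For real $|u|\le1/2$ we also have $h(u)\le Ce^{Cd\rho|u|^2}$, because $\prod_i(1-u_i^2)\ge1-|u|^2$.

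Let $h_0$ be the Taylor polynomial of $h$ of degree $r-1$. Treating $|u|\le u_0/2$ and $|u|>u_0/2$ separately, we obtain for real $u$
\[
|h-h_0|\le C(d\rho|u|^2)^{r/2}e^{Cd\rho|u|^2}+h\,\one\{|u|>1/2\}.
\]
Every monomial of $h_0$ omits a variable, so $h_0$ contributes zero to $F_r$. The last term contributes at most $Cp^{-r/2}e^{-cd}\le(p\rho)^{r/2}$. For the first term, write $|K|f_d$ as $2\sqrt{p(1-p)}$ times a probability density. This density is at most $f_d/(2p)$, so it gives the event $\{du_i^2\ge2\lambda+s\}$ mass at most $e^{-s/2}$. Integration yields the pointwise bound.

For the norm bound use Cauchy--Schwarz and the Gaussian tail of $\rho\sqrt d$. Here $q\lambda^2/d=O(1)$ by \eqref{eq:scales}, and $p\lambda/\sqrt d=\eps/n$.
\end{proof}

Let $g$ be a function of $(x_i)_{i\in S}$, and fix $v\in S$. For $B\subseteq S\setminus\{v\}$ and $T$ disjoint from $S$, define
\[
g_B=g\prod_{j\in B}K(x_v,x_j),\qquad
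\bar g_B=\|g_B\|_{L^{16/15}(d\mu(x_v))},\qquad
g_{B,T}=\int g_B\prod_{j\in T}K(x_v,x_j)\,d\mu(x_v).
\]

\begin{lemma}\label{lem:smooth}
If $g$ is admissible and $|T|=k\le\ell$, then
\[
\|g_{B,T}\|_8^2\le(C\eps\sqrt k/n)^k\|\bar g_B\|_8^2,\qquad
\|\bar g_B\|_8^2\le(C\sqrt p)^{|B|}\|g\|_8^2+e^{-cd}.
\]
\end{lemma}

\begin{proof}
Fix the points indexed by $S\setminus\{v\}$. Expanding the eighth power and using H\"older's inequality,
\[
\int g_{B,T}^8\,d\mu^{\otimes T}=\int\prod_{i=1}^8g_B(y_i)\,F_8(y_1,\dots,y_8)^k\,d\mu^{\otimes8}\le\bar g_B^{\,8}\,\|F_8^k\|_{16}.
\]
Lemma \ref{lem:star} now gives the first bound, with factor $1$ when $k=0$.

By \eqref{eq:gram}, outside a set of measure $e^{-cd}$ we have $|\sum_{j\in B'}x_j|^2\le1.05|B'|$ for all $B'\subseteq B$. By \eqref{eq:tail} and $dt^4=O(1)$, we have $e^{-dt^2/2}\le C\sqrt\lambda\,p$. Adding the inequalities that define the caps, we get for such points
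\[
\mu\Big(\bigcap_{j\in B'}\cC(x_j)\Big)\le e^{-dt^2|B'|/2.1}\le(Cp^{12/13})^{|B'|}.
\]
Since $|K(\cdot,x_j)|^{16/13}\le p^{-8/13}\one_{\cC(x_j)}+(2p)^{8/13}$, expanding the product gives
\[
\Big\|\prod_{j\in B}K(\cdot,x_j)\Big\|_{16/13}\le(Cp^{1/4})^{|B|}.
\]
Apply H\"older's inequality in $x_v$ with $\frac{15}{16}=\frac18+\frac{13}{16}$, and integrate over the other points. On the exceptional set use $\|g_B\|_\infty\le e^{o(d)}$.
\end{proof}

\subsection{Deleting a vertex}

Let $v\in S\subseteq V\subseteq[n]$ and $V'=V\setminus\{v\}$, and write $G_V$ for the graph induced on $V$. We want to bound
\[
\cE_V(g)=\E\big[\E[g(X_S)\mid G_V]^2\big].
\]
Let $N\subseteq V'$ be the neighborhood of $v$. Write $\chi_j=\chi_{vj}$, and $\chi_U=\prod_{j\in U}\chi_j$ for $U\subseteq V'$. Under the auxiliary law $\P'$, the points $X_{V'}$ and the graph $G_{V'}$ are as under $\P$, while $N$ is an independent $p$-random subset of $V'$. Given all the points, the density of $N$ with respect to the $p$-random law is $\prod_j(1+\chi_jK(x_v,X_j))$. Put
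\[
Y_g=\int g\prod_{j\in V'}\big(1+\chi_jK(x_v,X_j)\big)\,d\mu(x_v)=\sum_{B,T}\chi_{B\cup T}\,g_{B,T},
\]
where $B\subseteq S\setminus\{v\}$ and $T\subseteq V\setminus S$, and put
\[
R_g=\E'[Y_g\mid G_{V'},N]=\sum_{B,T}\chi_{B\cup T}\,\E[g_{B,T}\mid G_{V'}].
\]
Write $Y$ and $R$ for the case $g=1$, $S=\{v\}$. Then $R$ is the density of $G_V$ under $\P$ with respect to $\P'$, and Bayes' rule reads $\E[g\mid G_V]=R_g/R$. The following bound on the denominator is proved in the appendix.

\begin{lemma}\label{lem:den}
There is $M=M(c_0)$ such that, with $\P$-probability at least $1-n^{-5}$,
\[
|N|\le M(np+\log n)\qquad\text{and}\qquad R\ge\tfrac18e^{-M|N|/(np)}.
\]
\end{lemma}

Let $D=C_2d/\lambda^2$. By \eqref{eq:scales} we can fix $C_2$ so that $D\ge M(np+\log n)$ and $\P(\mathrm{Bin}(n,p)>D)\le(nd)^{-10}$. Split $R_g=R_g^\le+R_g^>$ according to whether $|T|\le\ell$ or $|T|>\ell$.

\begin{lemma}\label{lem:high}
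Fix $\beta\ge0$. If $C_1$ is large enough, then for all admissible $g$,
\[
\E'\big[(R_g^>)^2\one\{|N|\le D\}\big]\le\eps^4n^{-\beta}\|g\|_8^2+e^{-cd}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality we may replace $R_g^>$ by the corresponding part of $Y_g$. Enlarge the event to $\{|N\setminus S|\le D\}$. Terms with different $B$ are now orthogonal. So are terms with different $T$, since $g_{B,T}$ has mean zero in each $x_j$, $j\in T$. The expectation is therefore at most
\[
\sum_B\E\iint g_B(x)g_B(y)\Psi(x,y)\,d\mu(x)\,d\mu(y)\le\|\Psi\|_{16}\sum_B\|\bar g_B\|_8^2,
\]
where
\[
\Psi=\sum_{|T|>\ell}\E'\big[\chi_T^2\one\{|N\setminus S|\le D\}\big]F_2^{|T|}.
\]
By Lemma \ref{lem:smooth} and \eqref{eq:ell}, the sum over $B$ is at most $C\|g\|_8^2+e^{-cd}$.

To bound $\Psi$, let $\rho=d^{-1/2}+|\ip xy|$ and let $M_1$ be a large constant. Where $\rho\le M_1/\lambda$, Lemma \ref{lem:star} gives $|\Psi|\le\sum_{k>\ell}(C\Lambda\rho)^k/k!$. Since $\|\rho^k\|_{16}\le(C\sqrt{k/d})^k$, this has $L^{16}$ norm at most $(C\eps)^\ell\le\eps^4n^{-C_1/7}$.

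Where $\rho>M_1/\lambda$ we use the degree restriction. We have $\chi_j^2\le1/p$ for $j\in N$, and $\chi_j^2\le2p$ otherwise. Hence
\[
|\Psi|\le(1+|F_2|/p)^D(1+2p)^n\le e^{CD\lambda\rho}\le e^{C'd\rho^2/M_1},
\]
with $C'$ independent of $M_1$. As $\E e^{d\rho^2/8}\le C$, for large $M_1$ this region contributes at most $C\exp(-M_1^2d/(16\lambda^2))$ to $\|\Psi\|_{16}^{16}$. By \eqref{eq:scales}, we can make this smaller than any prescribed power of $1/(nd)$. Since $\eps^4\ge d^{-2}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:step}
If $C_1$ is large enough, then for all admissible $g$,
\[
\cE_V(g)\le\sum_{B,\ |T|\le\ell}C^{1+|B|+|T|}\,\cE_{V'}(g_{B,T})+n^{-3}\|g\|_8^2+e^{-cd}.
\]
\end{lemma}

\begin{proof}
By the inequalities of Jensen and H\"older, the exceptional event of Lemma \ref{lem:den} contributes at most $n^{-15/4}\|g\|_8^2$. With $s=M/(np)$, the rest is at most
\[
16\,\E'\Big[e^{s|N|}\big((R_g^\le)^2+(R_g^>)^2\big)\one\{|N|\le M(np+\log n)\}\Big].
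\]
On this event $e^{s|N|}\le n^{\beta_0}$ for some $\beta_0=\beta_0(c_0)$. Lemma \ref{lem:high} with $\beta=\beta_0+4$ takes care of $R_g^>$, and this choice fixes $C_1$.

For $R_g^\le$ we drop the indicator. Since $e^s-1\le C/(np)$, for real $x,y$ we have
\[
\E'\big[e^{sA_{vj}}(x+y\chi_j)^2\big]\le x^2+y^2+2(e^s-1)(px^2+y^2)\le(1+C/n)(x^2+Cy^2).
\]
An inequality between nonnegative quadratic forms is preserved by tensor powers. Thus
\[
\E'\Big[e^{s|N|}\Big(\sum_Uc_U\chi_U\Big)^2\Big]\le C\sum_UC^{|U|}c_U^2
\]
for any coefficients $c_U$. Apply this conditionally on $G_{V'}$.
\end{proof}

\subsection{Iterating the deletion}

Let $K^{(j)}$ be the kernel of the $j$-th power of the integral operator with kernel $K$. In particular $K^{(2)}=F_2$.

\begin{lemma}\label{lem:iter}
Let $g$ be a function of $k\le\ell$ points, with mean zero in each variable and $\|g\|_\infty\le n^\ell$. If $k\ge3$, then $\cE_V(g)\le C^kp\|g\|_8^2+e^{-cd}$. If $k=2$, then
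\[
\cE_V(g)\le C\sum_{0\le j<\ell}(Cn)^j\ip g{K^{(j+1)}}^2+C(p\eps+n^{-3})\|g\|_8^2+e^{-cd}.
\]
\end{lemma}

\begin{proof}
Call the indices of the variables of the current function \emph{active}. Apply Lemma \ref{lem:step} to the smallest active vertex $v$. In the term $(B,T)$, the vertex $v$ has been deleted and the vertices of $T$ have become active. Record the edges from $v$ to $T$ as \emph{forward} edges, and those from $v$ to $B$ as \emph{back} edges. Repeat this in each term. Stop when no active vertex is left, in which case we call the history \emph{complete}, or when the number $j$ of forward edges is at least $\ell$.

A history determines a simple graph $H$ on $k+j<3\ell$ vertices, so all the functions that occur are admissible. A complete history is determined by its graph. There are $e^{o(d)}$ histories, and all accumulated factors are $e^{o(d)}$. Hence the error terms $e^{-cd}$ from Lemmas \ref{lem:smooth} and \ref{lem:step} add up to $e^{-c'd}$, and we omit them below.

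Give each step the weight
\[
C^{1+|B|+|T|}(C\sqrt p)^{|B|}\big(C\eps\sqrt{|T|}/n\big)^{|T|},
\]
and give a history the product of the weights of its steps. By Lemma \ref{lem:smooth}, the accumulated factor from Lemma \ref{lem:step} times the squared $L^8$ norm of the current function is at most $\|g\|_8^2$ times this weight.

We claim that, for $i\in\{0,2\}$, the histories with $j$ forward edges and at least $i$ back edges, stopped or not, have total weight at most
\begin{equation}\label{eq:weight}
C^k(C\eps)^jp^{i/2}.
\end{equation}
Such a history has at most $k+j$ steps, so there are at most $4^{k+j}$ sequences of sizes $|T|$. Summing over the sets $T$ of size $m$ in one step gives $\binom nm(C\eps\sqrt m/n)^m\le(C'\eps)^m$. Finally, summing over the set of back edges gives at most
\[
\big(C(k+j)^2\sqrt p\big)^i\exp\big(C(k+j)^2\sqrt p\big)\le C^{k+j}p^{i/2},
\]
because $(k+j)\sqrt p=O(1)$. This proves \eqref{eq:weight}.

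It follows that the error terms with factor $n^{-3}$ total at most $C^kn^{-3}\|g\|_8^2$. The same holds for histories stopped at $j\ge\ell$, by \eqref{eq:ell} and the bound $\cE(\cdot)\le\|\cdot\|_8^2$. Complete histories with two or more back edges contribute at most $C^kp\|g\|_8^2$. When $k=2$ they have $j\ge1$, so they contribute at most $Cp\eps\|g\|_8^2$.

Consider a complete history with $i\le1$ back edges. It ends with the constant function
\[
\E\Big[g\prod_{uw\in H}K(X_u,X_w)\Big].
\]
This constant vanishes unless the $k$ original vertices have degree at least one and the other vertices have degree at least two. Then $2(j+i)\ge k+2j$, which forces $k=2$, $i=1$ and equality in all the degree bounds. Every component of $H$ contains an original vertex, so $H$ is a path between the two original vertices. There are at most $n^j$ such paths, and each contributes at most $C^{j+1}\ip g{K^{(j+1)}}^2$.
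\end{proof}

We can now identify the likelihood of one neighborhood. Let $W=\kappa\sum_{\{i,j\}\subseteq V'}\chi_{ij}\chi_i\chi_j$.

\begin{lemma}\label{lem:row}
Uniformly in $V$, we have $\E'\big[(R-1-W)^2\one\{|N|\le D\}\big]=o(\delta^2/n)$.
\end{lemma}

\begin{proof}
Let $g=F_2-\kappa K$. We have $F_1=0$ and $\E[K(X_i,X_j)\mid G_{V'}]=\chi_{ij}$. Parseval's identity therefore gives
\[
\E'(R^\le-1-W)^2\le n^2\cE_{V'}(g)+\sum_{k=3}^\ell\binom nk\cE_{V'}(F_k),
\]
where terms with more than $|V'|$ variables are omitted. Lemma \ref{lem:smooth}, applied to the constant function, gives $\|F_k\|_8^2\le(C\eps\sqrt k/n)^k$. By Lemma \ref{lem:iter}, the sum over $k$ is at most $Cp\eps^3+e^{-cd}$.

Next, $\|K\|_8\le Cp^{-3/8}$, so $\|g\|_8\le C\eps/n$ by \eqref{eq:scales}. Let $\kappa_m$ be the trace of the $m$-th power of the operator $K$, so that $\kappa_2=1$ and $\kappa_3=\kappa$. Then
\[
\ip g{K^{(j+1)}}=\kappa_{j+3}-\kappa\,\kappa_{j+2},
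\]
which vanishes for $j=0$. For $m\ge4$ we have $\kappa_m^2\le\kappa_4^{m/2}=\|F_2\|_2^m\le(C\eps/n)^m$. Also $\kappa^2\le C(\eps/n)^2$. Thus $\ip g{K^{(j+1)}}^2\le(C\eps/n)^{j+3}$ for $j\ge1$, and Lemma \ref{lem:iter} gives
\[
n^2\cE_{V'}(g)\le C\big(\eps^4/n+p\eps^3+\eps^2n^{-3}\big)+e^{-cd}.
\]
By Lemma \ref{lem:high}, the contribution of $R^>$ obeys the same bound. All these terms are $o(p\eps^2)$, whereas $\delta^2/n\asymp p\lambda\eps^2$.
\end{proof}

\subsection{Concluding the proof}

In this subsection expectations are under $\Q$, and $\mathcal F_m$ is generated by $G_{[m]}$. Let $L_m$ and $L_m^*$ be the analogues of $L$ and $L^*$ on $[m]$. Both are martingales of mean one. By orthogonality,
\begin{equation}\label{eq:L2}
\|\kappa^m\tau_m\|_2^2\le\delta^{2m}/m!,\qquad\|L^*-1\|_2\le C\delta .
\end{equation}
Let $R_m,W_m,N_m$ be the quantities above for $V=[m+1]$ and $v=m+1$, with $R_m=1$ where $L_m=0$. Then $L_{m+1}=L_mR_m$ and $L_{m+1}^*=L_m^*(1+W_m)-\zeta_m$, where
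\[
\zeta_m=\kappa\sum_{i<j\le m}\chi_{ij}\chi_{i,m+1}\chi_{j,m+1}\,\Xi_{ij}
\]
and $\Xi_{ij}$ is the sum of the terms of $L_m^*$ whose triangles meet $\{i,j\}$. Write $\Xi_{ij}=\Xi'+\chi_{ij}\Xi''$ with $\Xi',\Xi''$ independent of $\chi_{ij}$. By orthogonality $\E\Xi'^2\le n^2\kappa^2e^{\delta^2}$ and $\E\Xi''^2\le n\kappa^2e^{\delta^2}$. Since $\E\chi_{ij}^4\le1/p\le Cn$, we get $\E\zeta_m^2\le Cn^4\kappa^4\le C\delta^4/n^2$.

With $e_m=R_m-1-W_m$, the difference $\Gamma_m=L_m-L_m^*$ satisfies $\Gamma_1=0$ and
\begin{equation}\label{eq:rec}
\Gamma_{m+1}=(1+W_m)\Gamma_m+L_me_m+\zeta_m .
\end{equation}
Let $\tilde e_m$ be $e_m\one\{|N_m|\le D\}$ minus its conditional mean given $\mathcal F_m$. Lemma \ref{lem:row} gives $\E[L_m\tilde e_m^2]=o(\delta^2/n)$. The degree $|N_m|$ is binomial under both $\P$ and $\P'$, and $\E'W_m^2\le n^2\kappa^2\le1$. Since $\E[e_m\mid\mathcal F_m]=0$, it follows that
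\[
\E\big[L_m|e_m-\tilde e_m|\big]\le2\,\E'\big[(R_m+1+|W_m|)\one\{|N_m|>D\}\big]\le C(nd)^{-5}.
\]

Fix $M_2\ge2$. Let $\nu$ be the first $m$ at which $L_m>M_2$ or
\[
\E[W_m^2\mid\mathcal F_m]=\kappa^2\sum_{i<j\le m}\chi_{ij}^2>M_2/n,
\]
and let $\nu=n$ if there is no such $m$. By linearity $\Gamma_{m\wedge\nu}=\Gamma_m'+\Gamma_m''$, where the two parts solve the stopped version of \eqref{eq:rec} with forcing terms $L_m\tilde e_m+\zeta_m$ and $L_m(e_m-\tilde e_m)$, respectively. The first part is a martingale, and
\[
\E\Gamma_{m+1}'^2\le(1+2M_2/n)\,\E\Gamma_m'^2+4M_2\,\E[L_m\tilde e_m^2]+4\,\E\zeta_m^2 .
\]
Hence $\E\Gamma_n'^2=o(\delta^2)$. In $\Gamma_n''$, the $m$-th forcing term is multiplied by $\prod_{m<k<\nu}(1+W_k)$, whose second moment given $\mathcal F_{m+1}$ is at most $e^{M_2}$. As $\delta\ge d^{-1/2}$, this gives $\E|\Gamma_n''|=o(\delta)$. Therefore $\E|\Gamma_\nu|=o(\delta)$.

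In particular $\E|L_\nu-1|\le C\delta$ by \eqref{eq:L2}, with $C$ independent of $M_2$. Markov's inequality, applied to both stopping conditions, gives $\Q(\nu<n)\le C\delta/M_2$. Finally, $L\ge0$ and $\E L=\E L^*$, so
\[
\E|L-L^*|=2\,\E(L^*-L)_+\le2\,\E|\Gamma_\nu|+2\,\E\big[(1+|L^*-1|)\one\{\nu<n\}\big]\le o(\delta)+\frac{C\delta}{\sqrt{M_2}} .
\]
Letting $M_2\to\infty$ proves Theorem \ref{th:LR}(a).\qed

\section{Proof of Theorem \ref{th:LR}(b)}\label{sec:b}

Here $\sigma=1$ and $np\to0$, and the dimension may be very small. In this regime the expansion of $L$ over connected components converges absolutely.

Let $\theta_k$ be the probability that a given $k$-cycle is present. We have $\E\omega(Z)=p^2$ and $\theta=\E[\omega(Z)\one\{Z\ge t\}]$. Since $\omega$ is nondecreasing, $\theta\ge p^3$ and $\theta\ge p\,\omega(t)$. Splitting at $Z=t$ gives
\[
\theta_4=\E\,\omega(Z)^2\le p\theta+\omega(t)p^2\le2p\theta .
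\]
The operator with kernel $\one\{\ip xy\ge t\}$ has norm $p$, and $\theta_k$ is the trace of its $k$-th power. Hence $\theta_k\le2p^{k-3}\theta$ for all $k\ge3$.

Let the graph have law $\Q$, let the points $X_i$ be independent of it, and put $y_{ij}=\chi_{ij}K(X_i,X_j)$. Then $L=\E_X\prod_e(1+y_e)$. Expand the product and group the edges into components. This writes $L$ as the sum, over families of disjoint vertex sets $U$ of size at least two, of $\prod_Uw_U$, where
\[
w_U=\sum_{H\text{ connected on }U}\E_X\prod_{e\in H}y_e .
\]
Trees contribute zero. So $w_U=0$ for $|U|=2$, and the families of triples add up to $L^*$. Disjoint sets have independent weights, and therefore
\begin{equation}\label{eq:poly}
\|L-L^*\|_1\le\exp\Big(\sum_U\|w_U\|_1\Big)\sum_{|U|\ge4}\|w_U\|_1 .
\end{equation}

We bound $w_U$ by the tree resummation of Penrose \cite{Pen}, in its minimal spanning tree version. Order the pairs in $U$. The connected graphs with minimal spanning tree $T$ are exactly those between $T$ and $T\cup T^+$, where $T^+$ consists of the pairs that are largest in the cycle they close with $T$. Subtracting the vanishing tree term and telescoping, we obtain
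\[
w_U=\sum_T\sum_{e\in T^+}\E_X\Big[\prod_{e'\in T\cup\{e\}}y_{e'}\prod_{e'\in T^+,\,e'<e}(1+y_{e'})\Big].
\]
Given the points, the factors are independent. Each $1+y_{e'}$ is nonnegative with mean one, and $|y_{ij}|$ has mean at most $2(\one\{\ip{X_i}{X_j}\ge t\}+p)$. If $|U|=u$ and the cycle of $T\cup\{e\}$ has length $k$, the corresponding term thus has $L^1$ norm at most
\[
2^u(2p)^{u-k}\big(\theta_k+(2^k-1)p^k\big)\le C^up^{u-3}\theta .
\]
There are at most $u^u$ pairs $(T,e)$, and $\binom nuu^u\le(en)^u$. Hence $\sum_{|U|=u}\|w_U\|_1\le C^u(np)^{u-3}b$. By \eqref{eq:poly}, $\|L-L^*\|_1=O(np)=o(1)$.\qed

\section{Proof of Theorems \ref{th:main} and \ref{th:explicit}}\label{sec:main}

It remains to evaluate $L^*$ on an Erd\H{o}s--R\'enyi graph. Let $\bar\tau=\binom n3^{-1/2}\tau_1$, let $N_\triangle$ be the number of triangles, and write $o_\Q(1)$ for terms that vanish in $\Q$-probability.

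\begin{lemma}\label{lem:limit}
\begin{enumerate}[(a)]
\item If $np\to\infty$ and $\delta=O(1)$, then $\bar\tau$ is asymptotically standard normal under $\Q$, and $L^*=\exp(\sigma\delta\bar\tau-\delta^2/2)+o_\Q(1)$.
\item If $np\to c\in[0,\infty)$, $n^3p^2\to\infty$ and $b=O(1)$, then $L^*=e^{a-b}(b/a)^{N_\triangle}+o_\Q(1)$. If $c>0$, then also $\bar\tau=(N_\triangle-a)/\sqrt a+o_\Q(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use Janson's limit theorem for signed subgraph counts (\cite{Jan}; see \cite[Theorem 6.43]{JLR}). For disjoint triangles it says the following. If $np\to\infty$ and $p$ converges, then the variables $\binom n3^{-m/2}\tau_m$ converge jointly in law to $\mathrm{He}_m(\xi)/m!$, where $\xi$ is standard normal and $\mathrm{He}_m$ is the monic Hermite polynomial. By \eqref{eq:L2} we may sum over $m$, and the generating function of the Hermite polynomials gives the claim.

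(b) For one triangle, $\kappa\chi_\triangle=\binom n3^{-1}(b-a)\prod_{e\in\triangle}(A_e/p-1)$. Consequently
\begin{equation}\label{eq:L1}
\|\kappa^m\tau_m\|_1\le(8|b-a|)^m/m!,
\end{equation}
and it suffices to treat each fixed $m$. Let $J$ be a union of $m$ disjoint triangles, and let $N_F$ count the copies of $F$ in the graph. Then
\[
\kappa^m\tau_m=(1+o(1))\frac{(b-a)^m}{m!}\sum_{F\subseteq J}(-1)^{3m-|F|}\frac{N_F}{\E_\Q N_F},
\]
where $F$ runs over sets of edges.

Each $F$ consists of some number $j$ of triangles, together with paths of one or two edges. Since $n^3p^2\to\infty$, the count of any fixed union of such paths is asymptotic to its mean, by the second moment method. With high probability the triangles of the graph are disjoint, and only a vanishing fraction of these unions meet a triangle. Hence $N_F/\E_\Q N_F=(N_\triangle)_j\,a^{-j}+o_\Q(1)$, where $(\cdot)_j$ is the falling factorial. (If $c=0$ and $j\ge1$, both $N_F$ and $(N_\triangle)_j$ vanish with high probability.)

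The signs of the proper subsets of one triangle add up to $-1$. So the sum over $F$ equals $\sum_j\binom mj(-1)^{m-j}(N_\triangle)_j\,a^{-j}+o_\Q(1)$. Summing over $m$ gives the first claim. The same computation with $m=1$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Pass to a subsequence along which $\sigma$ is constant and $p$, $np$, $b$, $\delta$ and $d/\Lambda^3$ converge in $[0,\infty]$. By hypothesis, $np\to\infty$ if $\sigma=-1$. We use $\TV_{n,p,d}=\E_\Q(1-L)_+$.

We first record the behavior of $\TV(\Poi(a),\Poi(b))$ when $a$ is bounded below. Let $\mathsf N\sim\Poi(a)$. If $\delta\to\infty$, the distance tends to $1$ by Chebyshev's inequality. The likelihood ratio $e^{a-b}(b/a)^{\mathsf N}$ has second moment $e^{\delta^2}$, and its projection on affine functions is $1\pm\delta(\mathsf N-a)/\sqrt a$. So if $\delta\to0$, the distance is asymptotic to $\frac\delta2\E|\mathsf N-a|/\sqrt a$. Together with the central limit theorem, these facts show that
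\begin{equation}\label{eq:gauss}
\TV(\Poi(a),\Poi(b))\sim2\Phi(\delta/2)-1\qquad\text{whenever }a\to\infty .
\end{equation}
The right side depends only on $\delta$, so passing to complements did not change the claim.

\emph{Case 1: $\lim np>0$ and $d/\Lambda^3\to0$.} We have $\delta\asymp(np)^{3/2}|\theta/p^3-1|$. If $np\to\infty$, Lemma \ref{lem:tri} gives $\delta\ge c(np)^{3/2}\min(1,\sqrt{\lambda^3/d})\to\infty$. If $np$ is bounded, then $\sigma=1$, and $\delta\to\infty$ by Lemma \ref{lem:tri}(c). Since $|b-a|\asymp\delta(np)^{3/2}$, Lemma \ref{lem:test} gives $\TV_{n,p,d}\to1$. The Poisson distance also tends to $1$.

\emph{Case 2: $\lim np>0$ and $\lim d/\Lambda^3>0$.} Theorem \ref{th:LR}(a) applies, and $\delta$ is bounded. Recall that $N_\triangle$ is asymptotically $\Poi(c^3/6)$ under $\Q$ when $np\to c$. By Lemma \ref{lem:limit}, $L$ has the same limit law as the Poisson likelihood ratio. If $\lim\delta>0$, the two distances therefore have the same positive limit. If $\delta\to0$, then Theorem \ref{th:LR}(a) and \eqref{eq:L2} give
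\[
\TV_{n,p,d}=\tfrac12\E_\Q|L^*-1|+o(\delta)=\tfrac\delta2\,\E_\Q|\bar\tau|+o(\delta).
\]
The variables $\bar\tau$ and $(\mathsf N-a)/\sqrt a$ have second moment one and the same nondegenerate limit law. Their absolute means thus have the same positive limit, and the ratio of the distances tends to $1$.

\emph{Case 3: $np\to0$.} Now $a\to0$, and the Poisson distance is $1-e^{-b}+o(1)$. If $b\to\infty$, Lemma \ref{lem:test} gives $\TV_{n,p,d}\to1$. If $b\to0$, Theorem \ref{th:LR}(b) and \eqref{eq:L1} give $\TV_{n,p,d}\to0$. Otherwise $n^3p^2\to\infty$, because $\theta=o(p^2)$. Theorem \ref{th:LR}(b) and Lemma \ref{lem:limit}(b) then give $L=e^{-b}+o_\Q(1)$, so $\TV_{n,p,d}=1-e^{-b}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:explicit}]
In Case 1 above, both sides of (a) and of (b) tend to $1$. Consider Case 2. If $np\to\infty$, then $\lambda^3=o(d)$, so Lemma \ref{lem:tri}(a) gives $\delta\sim\delta_0$, and (a) follows from \eqref{eq:gauss}. If $np\to c$, then $a\to c^3/6$ and $\log(b/a)\sim\sqrt{8\log^3(n)/d}$. With the Poisson asymptotics recorded above, this gives (b).

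For (c), Lemma \ref{lem:tri}(b) and the definition of $d_*$ give
\[
\log b=3\log\frac1{np}\left((1+o(1))\frac{\psi(\lambda/d)}{\psi(\lambda/d_*)}-1\right)+O(1).
\]
The lower bound on $p$ keeps $\lambda/d_*$ bounded. Since $\psi$ is strictly increasing and $\psi(x)\sim\sqrt{8x}$ at zero, the ratio in the display stays away from $1$ in both cases. So $b\to\infty$ if $d\le(1-\eta)d_*$, and $b\to0$ if $d\ge(1+\eta)d_*$. Case 3 completes the proof.
\end{proof}

\appendix
\section{The denominator in Bayes' rule}

We prove Lemma \ref{lem:den}, in the setting of Section \ref{sec:a}. By the Chernoff bound there is a constant $M_0$ such that $|N|\le M_0(np+\log n)$ except with probability $n^{-9}$. Fix a set $N$ of size $k\le M_0(np+\log n)\le C\Lambda$. We will find $M\ge M_0$ such that, with $w=e^{-Mk/(np)}$,
\begin{equation}\label{eq:Y}
\P'(Y<w/4\mid N)=O(n^{-9}).
\end{equation}
This suffices. Indeed $Y\ge0$, so on $\{R<w/8\}$ Markov's inequality gives $\P'(Y<w/4\mid G_{V'},N)\ge1/2$. The event $\{R<w/8,\ |N|\le M_0(np+\log n)\}$ thus has $\P'$-probability $O(n^{-9})$. Its $\P$-probability is no larger, because $R<1$ on it.

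Up to the factor $p^{-k}(1-p)^{k-|V'|}$, the variable $Y$ is the measure of the set of points that lie in the caps $\cC(X_j)$ for $j\in N$ and in no other cap. We treat the two kinds of constraint in turn.

\medskip\noindent\emph{Neighbors.}
Let $\Omega_0=\bigcap_{j\in N}\cC(X_j)$, and let $I+\Delta$ be the Gram matrix of $(X_j)_{j\in N}$. By \eqref{eq:gram}, except with probability $O(n^{-9})$,
\[
\|\Delta\|^2\le C\Lambda/d,\qquad\Big|\sum_{i,j}\Delta_{ij}\Big|\le Ck\sqrt{\Lambda/d}.
\]
Let $U=(U_1,\dots,U_k)$ consist of independent copies of $Z$ conditioned on $t\le Z\le\sqrt{2(\lambda+\log n)/d}$. This interval has mass at least $p(1-1/n)$. We have $|U|=o(1)$ surely, and $\E U_1^4\le C\lambda^2/d^2$. Since $\det(I+\Delta)\le1$ and $(I+\Delta)^{-1}\preceq I-\Delta+2\Delta^2$, formula \eqref{eq:h} gives
\[
\log h(U)\ge\tfrac d2U^T\Delta U-C\big(k^2/d+|U|^2+d\|\Delta\|^2|U|^2+d|U|^4\big).
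\]
The matrix $\Delta$ has zero diagonal, so $\E\,U^T\Delta U=(\E U_1)^2\sum_{i,j}\Delta_{ij}$. Also $\lambda\sqrt{\Lambda/d}\le C/(np)\le C'$. Hence
\[
\E\log h(U)\ge-Ck\big(\lambda\sqrt{\Lambda/d}+\lambda^2\Lambda/d\big)\ge-Ck/(np).
\]
By Jensen's inequality, $\mu(\Omega_0)\ge p^k(1-1/n)^k\,\E h(U)\ge p^kw$ for a suitable $M$.

\medskip\noindent\emph{Non-neighbors.}
Reveal the remaining points one at a time, and obtain $\Omega_i$ from $\Omega_{i-1}$ by removing the $i$-th cap. Let $p+\xi_i$ be the fraction of $\Omega_{i-1}$ that is removed. The $\xi_i$ are martingale differences, and
\[
Y=p^{-k}\mu(\Omega_0)\prod_i\Big(1-\frac{\xi_i}{1-p}\Big).
\]
Stop if a partial product falls below $1/4$. Until then $\mu(\Omega_{i-1})\ge e^{-C\Lambda\lambda}$.

Let $\mu_i$ be the uniform law on $\Omega_{i-1}$, and let $r=C\sqrt{\Lambda\lambda/d}$ with $C$ large. A set $E$ with $\mu_i(E)>n^{-20}$ has $\mu(E)\ge e^{-C'\Lambda\lambda}$. By concentration on the sphere, its $r$-neighborhood $E^r$ has measure at least $1-n^{-20}$. Thus $\mu_i(E)\le\mu(E^r)+n^{-20}$ for every closed set $E$. By Strassen's theorem \cite{Str}, this condition yields a coupling of $x\sim\mu_i$ and $x'\sim\mu$ with $|x-x'|\le r$ except with probability $n^{-20}$.

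Let $X$ be the next point revealed, and put $s=r\sqrt{40\log n/d}$. Then $|\ip{x-x'}X|\le s$ except with probability $3n^{-20}$. By Markov's inequality, for all $X$ outside a set of measure $3n^{-10}$,
\[
|\xi_i|\le\P(|Z-t|\le s)+n^{-10}\le2sf_d(t)e^{2dts}+n^{-10}.
\]
Here we used that $f_d$ is even, decreases on $[0,1]$, and has $|(\log f_d)'|\le2dt$ on $[0,t]$. By \eqref{eq:tail}, $f_d(t)\le Cp\sqrt{d\lambda}$. Moreover $dt\le\sqrt{2d\lambda}$ and $s\sqrt{d\lambda}\le C\sqrt{\log n}/(np)$. So the bound on $|\xi_i|$ is at most $n^{-1+o(1)}\le n^{-2/3}$.

The truncated variables $\xi_i\one\{|\xi_i|\le n^{-2/3}\}$ have conditional means $O(n^{-10})$. By Azuma's inequality, except with probability $O(n^{-9})$, all partial sums of the $\xi_i$ up to the stopping time are at most $1/10$ in absolute value, and $\sum_i\xi_i^2\le n^{-1/3}$. On this event no partial product falls below $1/4$. This proves \eqref{eq:Y}, and with it Lemma \ref{lem:den}.\qed

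\end{document}
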